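# On regular maps that no Lipschitz perturbation can improve

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Miljutin's theorem, adding a mapping with Lipschitz modulus $\rho$ changes the rate of covering $r$ of a continuous mapping by at most $\rho$. Ioffe showed that a loss of $\rho\le r$ can always be produced. We ask whether a gain can. A mapping with Lipschitz modulus $L$ always admits the gain $\rho r/L$, and for small $\rho$ and $r<L$ this is best possible already for functions on the plane. For continuous mappings the answer is negative in the strongest sense. Let $T$ be a bounded linear surjection from a Banach space of dimension at least two onto a nonzero Banach space, and let $r>0$ be smaller than its rate of covering. Then $T$ is a uniform limit of continuous mappings $F$ such that $\operatorname{Sur}(F+H)(x)=\max\{r-\operatorname{lip}H(x),0\}$ for every point $x$ and every $H$ that is Lipschitz near $x$. These mappings can be taken Hölder with every exponent below one.

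**Keywords:** metric regularity, rate of covering, Miljutin's theorem, Lipschitz perturbation, slope.

## 1. Introduction

Suppose that the equation $F(x)=y$ is stably solvable near some point. A small change of $F$ may make it less stable, and much is known about how bad the loss can be. This paper is concerned with the opposite possibility: can the equation be made more stable by a small change of $F$?

Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces and $B(x,t)$ is a closed ball. The *rate of covering* $\operatorname{Sur}F(\bar x)$ of a continuous mapping $F:X\to Y$ is the supremum of those $c\ge0$ for which there is an $\varepsilon>0$ such that
$$B(F(x),ct)\subset F(B(x,t))\qquad\text{whenever }\|x-\bar x\|<\varepsilon,\ 0<t<\varepsilon .$$
The mapping is *regular* near $\bar x$ if this rate is positive, which is equivalent to metric regularity. For a linear operator $T$ the rate does not depend on the point and is written $\operatorname{Sur}T$. We write $\operatorname{Lip}H$ for the global Lipschitz constant of $H$, and $\operatorname{lip}H(\bar x)$ for the infimum of its Lipschitz constants on neighborhoods of $\bar x$. Finally, $s^+=\max\{s,0\}$ and $s^-=(-s)^+$.

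The basic perturbation result is due to Miljutin (see Dmitruk, Miljutin and Osmolovskii, 1980, and Ioffe, 2003a, Theorem 1.1).

**THEOREM 1.1.** *If $F$ is continuous and $H$ is Lipschitz near $\bar x$, then*
$$\operatorname{Sur}F(\bar x)-\operatorname{lip}H(\bar x)\ \le\ \operatorname{Sur}(F+H)(\bar x)\ \le\ \operatorname{Sur}F(\bar x)+\operatorname{lip}H(\bar x).$$

The theorem is usually stated as the left inequality. The right one follows by applying it to $F+H$ and $-H$.

The left inequality has been studied closely. Dontchev, Lewis and Rockafellar (2003) proved that in finite dimensions the distance from $F$ to the irregular mappings equals $r=\operatorname{Sur}F(\bar x)$, even if only linear perturbations are allowed. For linear perturbations this fails in Hilbert space (Ioffe, 2003b). Ioffe (2003a, Theorem 4.1) proved that for every continuous $F$ and every $\rho\in(0,r]$ there is an $H$ with Lipschitz constant $\rho$ and $\operatorname{Sur}(F+H)(\bar x)=r-\rho$. Gfrerer and Kruger (2023) obtained the same conclusion for set-valued mappings with closed graph between Asplund spaces. In all these results the perturbation is fitted to the mapping and to the point.

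We have not found a discussion of the right inequality. In the simplest cases it is attained. A regular continuous function of one real variable is locally monotone, and one adds $\pm\rho x$. For a linear surjection between Hilbert spaces, one adds $\rho$ times the partial isometry from its polar decomposition. It is therefore natural to ask whether Ioffe's theorem remains true with $r+\rho$ in place of $r-\rho$, or at least whether some gain is always possible.

For Lipschitz mappings some gain is possible, since $F$ can be multiplied by a constant. Theorem 3.1 shows that, for small $\rho$, this is in general the best one can do.

Our main result, Theorem 4.1, shows that for continuous mappings no gain need be possible, and that every perturbation may be as harmful as Theorem 1.1 allows. If $\dim X\ge2$ and $Y$ is a linear quotient of $X$, there is a regular continuous $F:X\to Y$ such that
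$$\operatorname{Sur}(F+H)(x)=\big(\operatorname{Sur}F(x)-\operatorname{lip}H(x)\big)^+$$
for **all** points $x$ and **all** $H$ Lipschitz near $x$. Thus the quantifiers in the exactness theorems can be reversed, and for this $F$ the sufficient condition in Miljutin's theorem is also necessary. No smoothness or separability of the spaces is assumed. The mapping cannot be Lipschitz, but it can have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, up to a linear term.

Both results rest on one observation. If a scalar component of $F$ has a valley with steep walls, then the descent of the same component of $F+H$ must follow the floor, and only the increment of $H$ along the floor matters. For Theorem 3.1 we arrange the valleys in a zigzag. For Theorem 4.1 we need valleys running along almost the whole length of every segment. We implant them far apart, where there is room, and then squeeze them into a row.

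Several ingredients are borrowed. The use of slopes to estimate rates of covering follows Ioffe (2000, 2003a). Changing a bi-Lipschitz map slowly on a logarithmic scale goes back at least to John (1961). The iteration of uniformly small modifications with large Lipschitz constants is in the spirit of Nash (1954). Functions with extreme behavior at every point also occur in Borwein and Wang (2000), for generalized gradients.

## 2. Slopes and the rate of covering

The *slope* of a real function $g$ at $x$ (De Giorgi, Marino and Tosques, 1980) is
$$|\nabla g|(x)=\limsup_{u\to x,\ u\ne x}\frac{(g(x)-g(u))^+}{\|x-u\|}.$$

**LEMMA 2.1.** *Let $F:X\to Y$ be continuous near $\bar x$ and let $c>0$.*

*(a) If $\operatorname{Sur}F(\bar x)>c$, then there is a neighborhood of $\bar x$ on which $|\nabla(y^*\circ F)|\ge c$ for all unit $y^*\in Y^*$.*

*(b) If $Y=\mathbb R$ and the slopes of $F$ and $-F$ are at least $c$ near $\bar x$, then $\operatorname{Sur}F(\bar x)\ge c$.*

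*Proof.* (a) Let $c<c_1<\operatorname{Sur}F(\bar x)$, and take a unit $y$ with $\langle y^*,y\rangle>c/c_1$. For $x$ near $\bar x$ and small $t>0$ there is a $u\in B(x,t)$ with $F(u)=F(x)-c_1ty$. Then $\langle y^*,F(x)-F(u)\rangle>ct\ge c\|x-u\|$.

(b) This is the scalar case of the slope criterion (Ioffe, 2000; 2003a, Theorem 2.2). The criterion says that $\operatorname{Sur}F(\bar x)$ is at least the lower limit of the slopes of $\|y-F(\cdot)\|$ at $x$, as $(x,y)\to(\bar x,F(\bar x))$ with $y\ne F(x)$. ∎

**LEMMA 2.2.** *Let $\varphi$ be continuous and bounded below on a closed set $K\subset X$, and let $\inf_{\partial K}\varphi>\inf_K\varphi$. Then $\varphi$ has arbitrarily small slopes at interior points of $K$.*

*Proof.* Take $x_0\in K$ with $\varphi(x_0)<\inf_{\partial K}\varphi$. For any $\varepsilon>0$, the principle of Ekeland (1974) gives an $x\in K$ with $\varphi(x)\le\varphi(x_0)$ that minimizes $\varphi+\varepsilon\|\cdot-x\|$ on $K$. This point is interior, and $|\nabla\varphi|(x)\le\varepsilon$. ∎

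We shall also use the following *gluing principle*: a mapping on a convex set that is $L$-Lipschitz on each member of a locally finite closed cover is $L$-Lipschitz. Indeed, every point close enough to a given $x$ lies in a common member with $x$, and it remains to subdivide segments.

## 3. The Lipschitz case

**THEOREM 3.1.** *(a) Let $F:X\to Y$ be Lipschitz near $\bar x$, with $\operatorname{Sur}F(\bar x)=r>0$ and $\operatorname{lip}F(\bar x)=L$. For every $\rho\ge0$ there is an $H$ with $\operatorname{lip}H(\bar x)=\rho$ and $\operatorname{Sur}(F+H)(\bar x)=r+\rho r/L$.*

*(b) Whenever $0<r<L$, there is a function $f$ on the Euclidean plane with $\operatorname{Sur}f(0)=r$ and $\operatorname{lip}f(0)=L$ such that*
$$\operatorname{Sur}(f+h)(0)\le r+\frac rL\operatorname{lip}h(0)\tag{1}$$
*for every $h$ with $\operatorname{lip}h(0)<\min\{r,\sqrt{L^2-r^2}\}$.*

*Proof.* For (a) take $H=(\rho/L)F$. We prove (b) in two steps.

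**Step 1.** Put $m=\sqrt{L^2-r^2}$ and consider the zigzag with vertices
$$v_{2i}=(2^{-i},0),\qquad v_{2i+1}=2^{-i-2}(3,m/r),\qquad i\ge0 .$$
The edge from $v_{j+1}$ to $v_j$ has unit direction $\tau_j=(r,\pm m)/L$ and unit normal $\nu_j=(m,\mp r)/L$. Let $S_j$ be the closed vertical strip between the ends of this edge, and let $\varepsilon_j$ be its width. For $x\in S_j$ put $\xi_j(x)=\langle x-v_j,\nu_j\rangle$, and let $d(x)$ be the distance from $x$ to $\partial S_j$. Define
$$f(x)=Lx_1+\min\{2m\,\xi_j(x)^-,\ d(x)^2\}\quad\text{on }S_j,$$
and $f(x)=Lx_1$ outside the strips. This function is continuous.

On $S_j$ it is the minimum of $Lx_1+d(x)^2$ and
$$Lx_1+2m\,\xi_j(x)^-=\text{const}+r\langle x,\tau_j\rangle+m|\xi_j(x)|.\tag{2}$$
Both functions are $(L+\varepsilon_j)$-Lipschitz on $S_j$, and both increase in the direction $\tau_j$ at a rate of at least $r-\varepsilon_j$. Hence the same is true of $f$.

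Moreover, $f\ge Lx_1$ everywhere, with equality for $x_1\le0$. It follows that $\operatorname{lip}f(0)=L$. It also follows that, for any $\varepsilon>0$, the slopes of $f$ and $-f$ are at least $r-\varepsilon$ near $0$. (On a line separating two strips, one ascends in the right strip and descends in the left one.) By Lemma 2.1(b), $\operatorname{Sur}f(0)\ge r$.

**Step 2.** Let $h$ be $\rho$-Lipschitz near $0$ with $\rho<\min\{r,m\}$. Put $g=f+h$, and suppose that $\operatorname{Sur}g(0)>c>0$. Consider an edge close to $0$, and let $P$ be the orthogonal projection onto its line.

Near each relative interior point of the edge, $f$ is given by (2), so that $g(u)\ge g(Pu)$. Since $P$ is nonexpansive, Lemma 2.1(a) implies that the restriction of $g$ to the edge has slope at least $c$ at all such points. This restriction is Lipschitz, and it is increasing in the direction $\tau_j$ because $\rho<r$. Its derivative is therefore at least $c$ almost everywhere.

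The two edges joining $v_{2i+2}$ to $v_{2i}$ have total length $(L/r)\,2^{-i-1}$. For large $i$ we obtain
$$c\,\frac Lr\,2^{-i-1}\le g(v_{2i})-g(v_{2i+2})\le(L+\rho)\,2^{-i-1}.$$
Thus $c\le r+\rho r/L$, which proves (1). Taking $h=0$ gives $\operatorname{Sur}f(0)=r$. ∎

## 4. Mappings for which every perturbation is the worst one

**THEOREM 4.1.** *Let $\dim X\ge2$, let $T:X\to Y$ be a bounded linear surjection, and let $0<r<\operatorname{Sur}T$. Let $\varepsilon>0$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$. Then there is a uniformly continuous $F:X\to Y$ with the following properties.*

*(a) $\|F(x)-Tx\|\le\varepsilon$ and $\|(F-T)(x)-(F-T)(u)\|\le\omega(\|x-u\|)$ for all $x\ne u$.*

*(b) $B(F(x),rt)\subset F(B(x,t))$ for all $x$ and all $t>0$. If $T$ is an isomorphism, then $F$ is a homeomorphism and $\operatorname{Lip}F^{-1}\le1/r$.*

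*(c) For every $\bar x\in X$ and every $Y$-valued mapping $H$ that is Lipschitz near $\bar x$,*
$$\operatorname{Sur}(F+H)(\bar x)=\big(r-\operatorname{lip}H(\bar x)\big)^+ .$$

The proof needs some notation and three lemmas. By scaling we may assume that $r=1$. Fix $r'\in(1,\operatorname{Sur}T)$, and let $Z$ be the space $X$ with the equivalent norm
$$|z|=\max\{\|Tz\|,\ r'\|z\|\}.$$
Then $\|Tz\|\le|z|$, and every $y\in Y$ has a preimage $z$ with $|z|=\|y\|$. The identity $J:Z\to X$ has norm less than one. We shall obtain $F$ in the form $T\circ G^{-1}$, where $G:Z\to X$ is a nonexpansive homeomorphism.

Let $\mathcal B$ be the set of bi-Lipschitz bijections $Z\to X$. By the contraction principle, if $G\in\mathcal B$ and $\operatorname{Lip}h<1/\operatorname{Lip}G^{-1}$, then
$$G+h\in\mathcal B,\qquad\frac1{\operatorname{Lip}(G+h)^{-1}}\ge\frac1{\operatorname{Lip}G^{-1}}-\operatorname{Lip}h.\tag{3}$$
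Let $\mathcal G$ consist of those $G\in\mathcal B$ with $\operatorname{Lip}G<1$ that can be joined to $J$ by a polygonal path $(G_s)_{0\le s\le1}$ lying in $\mathcal B$.

The path can be chosen with $\operatorname{Lip}G_s<1$ throughout: go from $J$ to $cJ$, then along $cG_s$, then from $cG$ to $G$, where $c>0$ is small. By (3) and compactness, there is then an integer $N$ such that
$$\operatorname{Lip}G_s\le1-\frac1N,\qquad\operatorname{Lip}G_s^{-1}\le N,\qquad\operatorname{Lip}(G_s-G_t)\le N|s-t|.\tag{4}$$
We write $G\in\mathcal G_N$ if such a path exists. Thus $\mathcal G$ is the increasing union of the sets $\mathcal G_N$.

The first lemma implants prescribed mappings into a given one.

**LEMMA 4.1.** *For each $N$ there is a $\theta>0$ with the following property. Let $G\in\mathcal G_N$, let $(z_i)$ be any family of points of $Z$ at mutual distances at least $3R>0$, and let $V_i\in\mathcal G_N$ satisfy $V_i(0)=0$. Then there is a $G'\in\mathcal G$ such that*
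$$\operatorname{Lip}G'\le1-\frac1{2N},\qquad\operatorname{Lip}(G')^{-1}\le2N,\qquad\sup\|G'-G\|\le2R,$$
*and $G'(z)=G(z_i)+V_i(z-z_i)$ whenever $|z-z_i|\le\theta R$.*

*Proof.* Put $q=24N^2$. Follow a path satisfying (4) from $G$ back to $J$, and then a translate of such a path from $J$ to $V_i$. Divide each of the two paths into $12N^2$ equal parts. After adding constants we obtain mappings
$$G_{i,0}=G,\quad G_{i,1},\quad\dots,\quad G_{i,q}=G(z_i)+V_i(\cdot-z_i).$$
They satisfy the first two bounds in (4), and
$$G_{i,j}(z_i)=G(z_i),\qquad\operatorname{Lip}(G_{i,j+1}-G_{i,j})\le\frac1{12N}.$$

Set
$$h_{i,j}(z)=\min\Big\{1,\ \Big(2-\frac{2^{j+1}|z-z_i|}{R}\Big)^+\Big\}\,\big(G_{i,j+1}(z)-G_{i,j}(z)\big).$$
This mapping vanishes when $|z-z_i|\ge2^{-j}R$. The product rule gives $\operatorname{Lip}h_{i,j}\le3/(12N)=1/(4N)$. By gluing, the same bound holds for $\sum_ih_{i,j}$.

Define $G^0=G$ and $G^{j+1}=G^j+\sum_ih_{i,j}$. By induction, $G^j$ coincides

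- with $G_{i,j}$ on $B(z_i,2^{-j}R)$;
- with $G_{i,l}+h_{i,l}$ on the annulus $2^{-l-1}R\le|z-z_i|\le2^{-l}R$, for each $l<j$;
- with $G$ on the set where $|z-z_i|\ge R$ for all $i$.

These sets form a locally finite closed cover of $Z$, and on each of them
$$\frac3{4N}|z-z'|\le\|G^j(z)-G^j(z')\|\le\Big(1-\frac3{4N}\Big)|z-z'|.$$
Hence $\operatorname{Lip}G^j\le1-3/(4N)$.

Suppose that $G^j\in\mathcal B$. The images of these sets then form a locally finite closed cover of $X$, so $\operatorname{Lip}(G^j)^{-1}\le4N/3$. By (3), the whole segment from $G^j$ to $G^{j+1}$ lies in $\mathcal B$. By induction, every $G^j$ belongs to $\mathcal G$.

Take $G'=G^q$ and $\theta=2^{-q}$. The uniform bound holds because $G'$ and $G$ are nonexpansive, agree at the points $z_i$, and agree outside the balls $B(z_i,R)$. ∎

For each unit vector $e\in X$ fix a unit functional $e^*$ with $\langle e^*,e\rangle=1$. Every $x\in X$ can be written uniquely as $te+w$ with $w\in\ker e^*$, and then $|t|\le\|x\|$ and $\|w\|\le2\|x\|$. The letters $t,w$ below always refer to this decomposition.

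The second lemma squeezes a tube onto its axis while stretching distances only slightly.

**LEMMA 4.2.** *Let $\delta,\eta\in(0,1)$ and $\mu(\sigma)=\min\{1,\ \delta+\eta(\log\sigma)^+\}$, with $\mu(0)=\delta$. Given $p\in X$, a unit vector $e$ and $S>0$, put*
$$Q(p+te+w)=p+te+\mu(\|w\|/S)\,w .$$
*Then $\operatorname{Lip}Q\le1+2\eta$. For each $s\in[0,1]$, the mapping $(1-s)I+sQ$ is a bi-Lipschitz bijection of $X$, with bounds depending only on $\delta,\eta,s$. It maps the tube $\|w\|\le S\exp(1/\eta)$ onto itself, and it is the identity on the boundary of this tube and outside it.*

*Proof.* For a Lipschitz function $\nu$ and $\|w'\|\le\|w\|$ we have
$$\big|\nu(\|w\|/S)-\nu(\|w'\|/S)\big|\,\|w'\|\le\operatorname*{ess\,sup}_{\sigma>0}\big(\sigma|\nu'(\sigma)|\big)\,\|w-w'\|.\tag{5}$$
For a constant $\mu_0\in[0,1]$, the operator $te+w\mapsto te+\mu_0w$ has norm at most one, being a convex combination of $I$ and a norm one projection. Since $\sigma\mu'(\sigma)\le\eta$, inequality (5) gives $\operatorname{Lip}Q\le1+2\eta$.

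The mapping $(1-s)I+sQ$ has the same form as $Q$, with multiplier $\mu_s=1-s+s\mu$. The function $\sigma\mapsto\sigma\mu_s(\sigma)$ is an increasing bi-Lipschitz bijection of $[0,\infty)$, equal to the identity for $\sigma\ge\exp(1/\eta)$. The inverse mapping therefore exists and again has the same form. Its multiplier is a Lipschitz function that depends only on $\delta,\eta,s$ and equals $1$ for $\sigma\ge\exp(1/\eta)$. Now apply (5) to this multiplier. ∎

The third lemma provides the model valley. Its floor has the profile
$$\beta_n(t)=\Big(1+\frac1n\Big)t+n\,t^+ ,$$
which has slope close to one for $t<0$ and ends in a steep wall for $t>0$.

**LEMMA 4.3.** *For any unit $e\in X$, unit $y^*\in Y^*$ and integer $n\ge1$, there is a $V\in\mathcal G$ with $V(0)=0$ and*
$$\langle y^*,TV^{-1}(te+w)\rangle=\beta_n(t)+\|w\|\qquad(t\in\mathbb R,\ w\in\ker e^*).$$

*Proof.* The functional $\zeta=y^*\circ T$ is nonzero and has norm at most one on $Z$. We first find a linear isomorphism $A:Z\to X$ with $e^*\circ A=\zeta$ that is joined to $J$ by a polygonal path of isomorphisms.

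Let $f_1,f_2$ be nonzero functionals such that $f_2$ is not a negative multiple of $f_1$. Choose $v$ with $f_1(v)=1$ and $f_2(v)>0$. The operators
$$x\mapsto x+s\,(f_2-f_1)(x)\,v,\qquad0\le s\le1,$$
are invertible, because $1+s(f_2(v)-1)>0$. Composing $f_1$ with the last of them gives $f_2$. This yields $A$ unless $\zeta$ is a negative multiple of $e^*$. In that case we apply the construction twice, passing through a functional that is not proportional to $e^*$. Such a functional exists because $\dim X\ge2$.

For $\lambda>0$ define
$$W(te+w)=\beta_n^{-1}(t-\lambda\|w\|)\,e+\lambda w,\qquad V=W\circ A .$$
Each mapping $(1-s)I+sW$ multiplies $w$ by a positive constant. Its $e$-component is Lipschitz in $w$, and is increasing and bi-Lipschitz in $t$, uniformly in $w$. It is therefore a bi-Lipschitz bijection, and so the segment from $A$ to $V$ lies in $\mathcal B$.

Since $e^*\circ A=\zeta$ and $\operatorname{Lip}\beta_n^{-1}=n/(n+1)$, we have
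$$\operatorname{Lip}V\le\frac n{n+1}+4\lambda\|A\|<1$$
for small $\lambda$. Finally, $V(z)=te+w$ implies $t=\beta_n^{-1}(\zeta(z)-\|w\|)$, which is the required identity. ∎

*Proof of Theorem 4.1.*

**Step 1. The valleys to be built.** Let $\kappa$ be the density character of $X$. That of $Y=T(X)$ is no larger. Choose the following sets, each of cardinality at most $\kappa$:

- a dense subset $P$ of $X$;
- a dense subset $E$ of the unit sphere of $X$;
- a set $\Gamma$ of unit functionals on $Y$ with $\|y\|=\sup_{y^*\in\Gamma}\langle y^*,y\rangle$ for all $y$.

A *type* is a quadruple $\alpha=(p,e,y^*,n)\in P\times E\times\Gamma\times\mathbb N$. For each type fix a mapping $V_\alpha$ as in Lemma 4.3.

We say that $F:X\to Y$ has a *row of valleys of type $\alpha$ and order $k$* if there are numbers $\ell,\delta\in(0,1/k]$, points $p'$ and $a_j$, and constants $c_j$ ($j\in\mathbb Z$) such that
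$$\|p'-p\|\le\frac1k,\qquad\|a_j-p'-j\ell e\|\le\frac\ell k,\tag{6}$$
and, whenever $|t|\le\ell$, $w\in\ker e^*$ and $\|w\|\le\ell$,
$$\big|\langle y^*,F(a_j+te+\delta w)\rangle-c_j-\beta_n(t)-\|w\|\big|\le\frac\ell k.\tag{7}$$

We shall construct an $F$ that has rows of every type and of arbitrarily large orders. To schedule the work, we choose sets of types $\mathcal A_k$ and points $p_{\alpha,k}$ ($\alpha\in\mathcal A_k$) such that:

(i) every type belongs to infinitely many of the sets $\mathcal A_k$;

(ii) for each $k$, all the mappings $V_\alpha$, $\alpha\in\mathcal A_k$, lie in a single $\mathcal G_N$;

(iii) $\|p_{\alpha,k}-p\|\le1/k$, and for fixed $k$ the lines $p_{\alpha,k}+\mathbb Re$ are at mutual distances at least $1/(2k)$.

If $X$ is separable, there are countably many types. We then take the $\mathcal A_k$ to be singletons and put $p_{\alpha,k}=p$.

Otherwise put $\mathcal A_k=\{\alpha:V_\alpha\in\mathcal G_k\}$, and well-order this set so that each element has fewer than $\kappa$ predecessors. Suppose that the lines preceding $\alpha=(p,e,y^*,n)$ have been chosen. Together with $e$ they span a proper closed subspace $X_0$. By the Riesz lemma there is a $v$ with $\|v\|=1/k$ and $\operatorname{dist}(v,X_0)\ge1/(2k)$. At least one of the points $p\pm v$ is at distance at least $1/(2k)$ from $X_0$, and we take it as $p_{\alpha,k}$.

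**Step 2. One stage of the construction.** Let $G\in\mathcal G$ and $k\in\mathbb N$. We claim that there is a constant $C$ such that, for every sufficiently small $\ell>0$, there is a $\widetilde G\in\mathcal G$ with
$$\operatorname{Lip}\widetilde G^{-1}\le C,\qquad\sup\|\widetilde G-G\|\le C\ell,\qquad\sup|\widetilde G^{-1}-G^{-1}|\le C\ell,\tag{8}$$
and such that $T\circ\widetilde G^{-1}$ has a row of order $k$ of each type in $\mathcal A_k$, with this $\ell$ and with the left side of (7) equal to zero.

Choose $N$ so that $G$ and all $V_\alpha$, $\alpha\in\mathcal A_k$, belong to $\mathcal G_N$. Let $\theta$ be given by Lemma 4.1, and fix an integer $M\ge12N/\theta$.

For $\alpha=(p,e,y^*,n)\in\mathcal A_k$, put $p'=p_{\alpha,k}$ and choose a unit vector $v\in\ker e^*$. Let $[j]\in\{0,\dots,M-1\}$ denote the remainder of $j$ modulo $M$, and set
$$x_{\alpha,j}=p'+j\ell e+[j]M\ell\,v,\qquad j\in\mathbb Z .$$
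For two of these points with the same $\alpha$, either the $t$-components or the $w$-components differ by at least $M\ell$. Together with (iii), this shows that for small $\ell$ all the points $x_{\alpha,j}$ are at mutual distances at least $M\ell/2$. As $G$ is nonexpansive, the same holds for the points $z_{\alpha,j}=G^{-1}(x_{\alpha,j})$.

Apply Lemma 4.1 with $R=M\ell/6$, implanting $V_\alpha$ at each $z_{\alpha,j}$, and let $G'$ be the resulting mapping. If $\|x\|\le2\ell$, then $|V_\alpha^{-1}(x)|\le2N\ell\le\theta R$, and therefore
$$(G')^{-1}(x_{\alpha,j}+x)=z_{\alpha,j}+V_\alpha^{-1}(x).$$
Hence, for $|t|\le\ell$ and $\|w\|\le\ell$,
$$\langle y^*,T(G')^{-1}(x_{\alpha,j}+te+w)\rangle=\langle y^*,Tz_{\alpha,j}\rangle+\beta_n(t)+\|w\|.\tag{9}$$

We now line these valleys up. Let $Q_\alpha$ be the mapping of Lemma 4.2 for the point $p'$ and the direction $e$, with
$$\delta=\frac1{kM^2},\qquad\eta=\frac1{4N},\qquad S=M^2\ell .$$
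By (iii), for small $\ell$ the tubes belonging to different $\alpha$ are at mutual distances at least $1/(4k)$. Let $Q$ equal $Q_\alpha$ on the tube of $\alpha$, and let it be the identity elsewhere.

By Lemma 4.2 and gluing, all the mappings $(1-s)I+sQ$ are bi-Lipschitz bijections, $\operatorname{Lip}Q\le1+1/(2N)$, and $\operatorname{Lip}Q^{-1}$ is bounded independently of $\ell$. Put $\widetilde G=Q\circ G'$. Then
$$\operatorname{Lip}\widetilde G\le\Big(1+\frac1{2N}\Big)\Big(1-\frac1{2N}\Big)<1,$$
and the segment from $G'$ to $\widetilde G$ lies in $\mathcal B$. Thus $\widetilde G\in\mathcal G$.

The first bound in (8) is now clear. The second follows from $\sup\|\widetilde G-G\|\le S\exp(4N)+2R$. The third follows from the second, since $\operatorname{Lip}G^{-1}\le N$.

Finally, $\|[j]M\ell v+w\|\le S$ when $\|w\|\le\ell$. For such $w$,
$$Q(x_{\alpha,j}+te+w)=a_j+te+\delta w,\qquad\text{where }a_j=p'+j\ell e+\delta[j]M\ell\,v .$$
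These points $a_j$ satisfy (6), and (9) becomes (7) with zero error. The claim is proved.

**Step 3. Passage to the limit.** Start with $G_0=J$, and obtain $G_k$ from $G_{k-1}$ by Step 2 with $\ell=\ell_k\le1/k$. Write $\Phi_k=G_k^{-1}$ and $\Delta_k=\Phi_k-\Phi_{k-1}$. We choose $\ell_k$ so small that both $\sup\|G_k-G_{k-1}\|$ and $\sup|\Delta_k|$ are at most
$$2^{-k}\min\big(\{\varepsilon\}\cup\{\ell_i/i:\ 1\le i<k\}\big),$$
and so that
$$|\Delta_k(x)-\Delta_k(u)|\le2^{-k}\omega(\|x-u\|)\qquad(x\ne u).\tag{10}$$
To see that (10) can be achieved, note that by (8), $\operatorname{Lip}\Delta_k\le C'$ with $C'$ independent of $\ell_k$. Choose $t_0>0$ such that $C't\le2^{-k}\omega(t)$ for $t\le t_0$. Then require $2C\ell_k\le2^{-k}\omega(t_0)$.

The sequences $G_k$ and $\Phi_k$ converge uniformly to a nonexpansive mapping $G$ and a uniformly continuous mapping $\Phi$. Passing to the limit in $G_k\circ\Phi_k=I$ and $\Phi_k\circ G_k=I$ shows that $G$ and $\Phi$ are mutually inverse. Put $F=T\circ\Phi$.

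Since $F-T=T\circ\sum_k\Delta_k$, property (a) holds.

If $\|y-F(x)\|\le t$, choose $z$ with $Tz=y-F(x)$ and $|z|\le t$. The point $u=G(\Phi(x)+z)$ satisfies $F(u)=y$ and $\|u-x\|\le t$. This proves the covering assertion in (b), and the rest of (b) follows.

Finally, $\sup|\Phi-\Phi_k|\le\ell_k/k$. Hence $F$ has a row of order $k$ of every type in $\mathcal A_k$. By (i), it has rows of every type and of arbitrarily large orders.

**Step 4. The effect of an arbitrary perturbation.** Let $H$ be Lipschitz near $\bar x$, and put $\rho=\operatorname{lip}H(\bar x)$. By (b) and Theorem 1.1, $\operatorname{Sur}(F+H)(\bar x)\ge(1-\rho)^+$.

For the opposite inequality, fix $c\ge0$ with $c>1-\rho$. Let $U$ be any open ball about $\bar x$ on which $H$ is Lipschitz, with constant $\Lambda$, say. We shall find a unit $y^*$ such that the infimum over $U$ of the slope of $y^*\circ(F+H)$ is at most $c$. By Lemma 2.1(a), this gives $\operatorname{Sur}(F+H)(\bar x)\le c$ and completes the proof.

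Choose $\gamma$ with $1-c<\gamma<\rho$. The Lipschitz constant of $H$ on $U$ exceeds $\gamma$. Hence there are $p\in P$, $e\in E$, $y^*\in\Gamma$ and $\lambda>0$ such that $p$ and $p+\lambda e$ lie in $U$, and the function $h=y^*\circ H$ satisfies
$$h(p)-h(p+\lambda e)>\gamma\lambda.\tag{11}$$
Choose an integer $n\ge\Lambda+c$ so large that $\sigma:=\gamma+c-1-1/n>0$. Consider a row of valleys of type $(p,e,y^*,n)$ and of large order $k$.

Let $q=\lfloor\lambda/\ell\rfloor$. As $k\to\infty$ we have $p'\to p$ and $q\ell\to\lambda$. So for large $k$, (11) gives $h(p')-h(p'+q\ell e)>\gamma q\ell$. Consequently, for some $j\in\{1,\dots,q\}$,
$$h(p'+(j-1)\ell e)-h(p'+j\ell e)>\gamma\ell .$$
With $a=a_j$, it follows from (6) that
$$h(a-\ell e)-h(a)\ge\Big(\gamma-\frac{2\Lambda}k\Big)\ell.\tag{12}$$

For large $k$, the closed set
$$K=\{a+te+\delta w:\ |t|\le\ell,\ w\in\ker e^*,\ \|w\|\le\ell\}$$
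is contained in $U$. Define
$$\varphi(x)=\langle y^*,F(x)+H(x)\rangle-c\langle e^*,x-a\rangle-c_j\qquad(x\in K),$$
$$\psi(t)=\beta_n(t)-ct+h(a+te)\qquad(|t|\le\ell).$$
By (7) and the inequality $\delta\le1/k$, we have on $K$
$$\big|\varphi(a+te+\delta w)-\psi(t)-\|w\|\big|\le\frac{(1+\Lambda)\ell}k.\tag{13}$$
The choice of $n$ and (12) give
$$\psi(\ell)-\psi(0)\ge(1+n-c-\Lambda)\ell\ge\ell,\qquad\psi(-\ell)-\psi(0)\ge\Big(\sigma-\frac{2\Lambda}k\Big)\ell .$$

Put $\sigma'=\min\{1,\sigma/2\}$. On $\partial K$ we have $|t|=\ell$ or $\|w\|=\ell$. In either case, for large $k$,
$$\psi(t)+\|w\|\ge\min_{[-\ell,\ell]}\psi+\sigma'\ell .$$
By (13),
$$\inf_{\partial K}\varphi-\inf_K\varphi\ge\Big(\sigma'-\frac{2(1+\Lambda)}k\Big)\ell>0\tag{14}$$
once $k$ is large enough.

By Lemma 2.2, $\varphi$ has arbitrarily small slopes in the interior of $K$. The function $y^*\circ(F+H)$ differs from $\varphi$ by a $c$-Lipschitz function, so the infimum of its slopes on $U$ is at most $c$. ∎

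Taking $T=2I$ and $r=1$, we see that the smallness condition on the perturbation can be necessary even for homeomorphisms.

**COROLLARY 4.1.** *Every Banach space $X$ of dimension at least two has a homeomorphism $F:X\to X$ with nonexpansive inverse such that, for every $x$ and every $H$ Lipschitz near $x$, the mapping $F+H$ is regular near $x$ if and only if $\operatorname{lip}H(x)<1$.*

**REMARK 4.1.** The assumptions on $\dim X$ and on $\omega$ cannot be dropped. If $\dim X=1$, then $\dim Y=1$, and adding a linear function of suitable sign increases the rate of any regular continuous mapping. By Theorem 3.1(a), the identity in (c) fails for some $H$ at every point near which $F$ is Lipschitz. On the other hand, the choice $\omega(t)=t\log(3+1/t)$ gives an $F$ that is Hölder on bounded sets with every exponent below one.

**REMARK 4.2.** If $\dim X<\infty$ and $\operatorname{lip}H(\bar x)>r$, then $F+H$ loses more than regularity. In Step 4 we may take $c=0$, and $K$ is compact. By (14), the function $y^*\circ(F+H)$ then has a local minimum in $U$. Thus $F+H$ is not an open mapping on any neighborhood of $\bar x$.

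**REMARK 4.3.** The construction starts from a linear operator. We do not know whether, for $\dim X\ge2$, every continuous mapping that covers everywhere at a fixed rate larger than $r$ is a uniform limit of mappings with property (c).
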